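\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Optimal Sampling Conditions for Stable Compressive Multichannel Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown source drives two unknown filters of length $M$, each with at most $L$ nonzero taps, and $K$ Fourier samples of each output are recorded. Mulleti, Lee, and Eldar showed that $2L^2$ samples identify every coprime pair of filters and that fewer than $2L$ do not. We determine, up to polylogarithmic factors, how many samples are needed to recover all well-conditioned pairs from data with polylogarithmically many accurate bits. The answer is $\min\{L^2,M/\gamma\}$. Here $\gamma$ describes only the onset of the filters: the $k$th echo comes at least $k\gamma$ samples after the first arrival. For long filters with unrestricted supports, the quadratic condition is therefore the right one. Whatever frequencies are chosen, recovery at noise level $2^{-B}$ requires $KB\gtrsim L^2$. For typical supports, $\gamma$ is of order $M/L$, and a nearly linear number of samples suffices. We attain the rate $M/\gamma$ by convex programming from a multiscale sampling pattern, with two channels and no model for the source.
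\end{abstract}

\section{Introduction}
Radar, sonar, and ultrasound receivers record delayed and attenuated copies of a waveform that is often not known accurately. When several receivers observe the same waveform, estimating the delays and amplitudes is a sparse multichannel blind deconvolution (MBD) problem. The cost of a receiver grows with the number of samples it takes. If the waveform is known, an $L$-sparse filter can be recovered stably, by convex programming, from a number of Fourier samples that is nearly linear in $L$ \cite{rv,fr}. We ask how much of this survives when the waveform is unknown.

The classical approach to MBD is the cross-relation method of Xu et al.\ \cite{xu}, which identifies coprime filters from a number of samples proportional to their length. Mulleti, Lee, and Eldar \cite{mle} combined it with sparsity and introduced \emph{compressive MBD}. They proved that $2L^2$ Fourier samples from each of two channels identify all coprime $L$-sparse filters, and that $2L$ samples are necessary. In their experiments with random filters, exhaustive search succeeded at $2L$ samples, while practical heuristics became reliable near $2L^2$. Tolooshams et al.\ \cite{tmbe} later treated general compression filters, with the same gap between the two conditions.

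These results leave three questions open.
\begin{enumerate}
\item Is the quadratic number of samples needed, or can a better choice of frequencies make it linear?
\item What happens when the samples are noisy?
\item Can a tractable algorithm provably succeed with far fewer than $L^2$ samples?
\end{enumerate}

We answer them together. Let the filters have length $M$, and suppose that the $k$th echo arrives at least $k\gamma$ samples after the first arrival. Our main result is that the number of samples needed for stable recovery is
\begin{equation}\label{eq:law}
\min\{L^2,\;M/\gamma\}
\end{equation}
up to polylogarithmic factors. Stability here means losing at most polylogarithmically many bits of accuracy, on all pairs whose coprimeness has a polynomial condition number.

The choice $\gamma=1$ places no restriction on the supports. In that case \eqref{eq:law} agrees with the sufficient condition $\min\{2L^2,2M-1\}$ of \cite{mle}. The lower bound holds for every set of frequencies and every decoder. It shows that not knowing the source squares the worst-case sampling cost, although the filters still have only $O(L)$ parameters.

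For randomly placed taps, $\gamma$ is of order $M/L$, and \eqref{eq:law} agrees with the necessary condition of \cite{mle}. We reach this rate by weighted $\ell_1$ minimization. The underlying observation is that the first $\lambda$ samples of the filters are enough to calibrate a block of about $M/\lambda$ adjacent frequencies. About $\lambda/\gamma$ calibrated blocks then reveal the first $2\lambda$ samples. Each doubling of $\lambda$ thus costs about $M/\gamma$ measurements.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:design} describes the sampling pattern and the decoder. The results are stated in Section~\ref{sec:results}, compared with earlier work in Section~\ref{sec:prior}, and proved in Section~\ref{sec:proofs}.

We write $[M]=\{0,\dots,M-1\}$ and let $\bT$ be the unit circle. The transform of a sequence $x$ is $X(z)=\sum_m x[m]z^m$, so that a frequency $\omega$ corresponds to the point $z=\ee^{-\ii\omega}\in\bT$. For $u,v\in\bC^2$ we put
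\begin{gather*}
|v|=|v_1|+|v_2|,\qquad u\cdot v=u_1v_1+u_2v_2,\\
u\wedge v=u_1v_2-u_2v_1 .
\end{gather*}
For a scalar or $\bC^2$-valued sequence, $\|x\|=\sum_m|x[m]|$ is the $\ell_1$ norm and $x_{\cT}$ is the restriction to a set $\cT$. The symbol $\log$ denotes the base-two logarithm. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line.

\section{Stable Compressive MBD from Fourier Measurements}\label{sec:problem}

\subsection{Problem Statement}
Let $M\ge2$, $L\ge1$, and $1\le\gamma\le M$ be integers, and let $\kappa\ge1$. We regard a pair of filters $x=(x_1,x_2)$ as one $\bC^2$-valued sequence. Its \emph{arrivals} $m_0<m_1<\cdots$ are the delays at which at least one filter is nonzero, and $D$ denotes the last arrival. A common shift and scaling of the filters can be absorbed by the source, so we normalize $m_0=0$ and $\|x\|=1$.

Let $\cX=\cX(L,M,\kappa,\gamma)$ be the set of normalized pairs with the following properties.
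\begin{description}
\item[(A1)] \textbf{Sparsity:} each filter has at most $L$ nonzero taps, and $D<M$.
\item[(A2)] \textbf{Coprimeness:} $|X(z)|\ge\kappa^{-1}\max\{1,|z|\}^{D}$ for all $z\in\bC$.
\item[(A3)] \textbf{Onset:} $m_k\ge k\gamma$ for every $k$.
\end{description}

A \emph{pattern} is a nonempty finite set $\cK\subset\bT$. The measurements are
\begin{equation}\label{eq:model}
Y(z)=S(z)\bigl(X(z)+\xi(z)\bigr)\in\bC^2,\qquad z\in\cK,
\end{equation}
where the source values $S(z)$ are arbitrary nonzero numbers and the noise satisfies $|\xi(z)|\le\epsilon$.

We comment on this model.
\begin{itemize}
\item (A2) holds for some finite $\kappa$ exactly when $X_1$ and $X_2$ have no common zero. Thus $\kappa$ is a condition number for the coprimeness assumption of \cite{xu,mle}. Our sample bounds depend on it only through $\log\kappa$.
\item (A3) is void for $\gamma=1$. It is much weaker than a minimum separation of $\gamma$. In particular, taps beyond delay $2L\gamma$ may cluster arbitrarily. Taps other than the first and last arrivals may also be arbitrarily small.
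\item As in the filter identification problem of \cite{mle}, the length of the source is not restricted. Any values on $\cK$ are attained by a source of length $|\cK|$.
\item The noise is measured relative to the source. Additive noise of size at most $\sigma$ is covered by $\epsilon=\sigma/\min_{\cK}|S|$.
\end{itemize}

With $\mathcal S_m$ denoting a shift by $m$ samples, the error of an estimate $v$ is
\[
\err(v,x)=\inf_{\alpha\in\bC,\;m\in\mathbb Z}\|\alpha\,\mathcal S_m v-x\|\;\le\;1 .
\]

\begin{defn}[Stable Pattern]
A pattern is \emph{$B$-stable} for $\cX$ if there is a decoder that maps $(Y,\epsilon)$ to an estimate $v$ with $\err(v,x)\le2^B\epsilon$, for every $x\in\cX$, every $\epsilon\ge0$, and every source and noise allowed in \eqref{eq:model}. The smallest size of a $B$-stable pattern is denoted by $K^\star(\cX,B)$.
\end{defn}

In words, the decoder loses at most $B$ bits of accuracy. Taking $\epsilon=0$ shows that stability implies identifiability.

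\subsection{Random Sampling Sets}
Let $\Omega$ be the set of $4M$th roots of unity. We call $\mathcal R\subset\Omega$ \emph{$s$-detecting} if
\begin{equation}\label{eq:detect}
\|v_{\cT}\|\le\tfrac1{10}\|v\|+2\sqrt s\,\max_{z\in\mathcal R}|V(z)|
\end{equation}
for every scalar sequence $v$ supported in $[4M]$ and every set $\cT$ with $|\cT|\le s$. The following fact is standard.

\begin{lemma}\label{lem:rip}
Let $1\le s\le2M$. A set formed by $\lceil C_1s\log^4(4M)\rceil$ independent uniform draws from $\Omega$ is $s$-detecting with probability at least $1-M^{-2}$.
\end{lemma}

\begin{proof}
Let $\mathbf A v$ list the values of $V$ at the drawn points, divided by the square root of the number of draws. By the restricted isometry theorem for random Fourier samples \cite{rv}, \cite[Thm.~12.31]{fr}, with the stated probability
\[
\bigl|\|\mathbf Av\|_2^2-\|v\|_2^2\bigr|\le\tfrac1{11}\|v\|_2^2
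\]
for all $2s$-sparse $v$. Split a general $v$ into blocks $v^0,v^1,\dots$ of $s$ entries in order of decreasing modulus. Then $\sum_{i\ge1}\|v^i\|_2\le\|v\|/\sqrt s$. Expanding $\langle\mathbf Av^0,\mathbf Av\rangle$ gives
\[
\tfrac{10}{11}\|v^0\|_2\le\sqrt{\tfrac{12}{11}}\,\|\mathbf Av\|_2+\frac{\|v\|}{11\sqrt s}.
\]
Since $\|v_{\cT}\|\le\sqrt s\,\|v^0\|_2$, this implies \eqref{eq:detect}.
\end{proof}

\subsection{Coprimeness and Equalizers}
We use (A2) through two equalizers, one working forward from the first arrival and one working backward from the last. They come from Carleson's corona theorem \cite{carleson} in the following quantitative form \cite[Ch.~VIII]{garnett}. If $F$ is a $\bC^2$-valued analytic function on a disc with $\delta\le|F|\le1$, then there is an analytic $U$ on that disc with $U\cdot F=1$ and $|U|\le C\delta^{-4}$.

\begin{lemma}\label{lem:eq}
There is a number $G=C\kappa^5M\ge\kappa$ with the following property. For every $x\in\cX$ there are $\bC^2$-valued sequences $u^+$, supported on $m\ge0$, and $u^-$, supported on $m\le-D$, such that $\|u^\pm\|\le G$ and $U^\pm\cdot X=1$ on $\bT$.
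\end{lemma}

\begin{proof}
Let $R=1+1/(4\kappa M)$. On $|z|\le R$ we have $|X|\le2$ and $|X'|\le2M$, so (A2) gives $|X|\ge1/(2\kappa)$ there. The corona theorem provides $U^+$ with $U^+\cdot X=1$ and $|U^+|\le C\kappa^4$ on $|z|<R$. Cauchy's estimate gives $|u^+[m]|\le C\kappa^4R^{-m}$, and summing over $m$ bounds $\|u^+\|$.

By (A2), the reversed pair $z^DX(1/z)$ also has modulus at least $1/\kappa$ on the unit disc. Let $\tilde U$ be its equalizer, constructed in the same way, and take $U^-(z)=z^{-D}\tilde U(1/z)$.
\end{proof}

\section{Multiscale Sampling and Reconstruction}\label{sec:design}

\subsection{The Sampling Pattern}
We need short pulses with concentrated spectra. Discrete B-splines suffice.

\begin{lemma}\label{lem:pulse}
For all integers $\lambda,\nu\ge1$ there is a sequence $p=p_{\lambda,\nu}\ge0$, supported in $[\lambda]$, such that $\|p\|=1$ and
\[
|P(\ee^{\ii\theta})|\le2^{-\nu}\quad\text{whenever}\quad 2\pi\nu/\lambda\le|\theta|\le\pi .
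\]
\end{lemma}

\begin{proof}
Let $k=\lceil\lambda/\nu\rceil$, and let $p$ be the $\nu$-fold convolution of the uniform distribution on $[k]$. Its support ends at $\nu(k-1)<\lambda$. The transform of each factor has modulus at most $\pi/(k|\theta|)$, which is at most $1/2$ in the stated range.
\end{proof}

Fix an integer $\beta\ge2$ and define the scales
\[
\lambda_j=\gamma\beta^j,\qquad J=\max\Bigl\{1,\Bigl\lceil\frac{\log(M/\gamma)}{\log\beta}\Bigr\rceil\Bigr\}.
\]
Then $\lambda_{J-1}\le M\le\lambda_J$. Choose $C_0$ so large that
\begin{equation}\label{eq:Gamma}
\Gamma:=(2\kappa M)^{C_0}\ge640\,G^2M,
\end{equation}
and put $\nu=\lceil(J+1)\log\Gamma\rceil$.

For $j=1,\dots,J$, draw a set of \emph{centers} $\mathcal R_j\subset\Omega$ as in Lemma~\ref{lem:rip}, with $s=s_j=\min\{4\beta^j,M\}$. The pattern consists of one block of adjacent frequencies around each center:
\begin{equation}\label{eq:pattern}
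\cK=\Omega\cap\bigcup_{j=1}^J\;\bigcup_{\zeta\in\mathcal R_j}\Bigl\{\zeta\ee^{\ii\theta}:|\theta|<\frac{2\pi\nu}{\lambda_{j-1}}\Bigr\}.
\end{equation}
Early levels have a few wide blocks, and late levels have many narrow ones.

\subsection{The Decoder}
Let $p_j=p_{\lambda_{j-1},\nu}$. We define \emph{gates} $g_0,\dots,g_J$ on $[M]$. The gate $g_0$ is the indicator of $[\gamma]$, and for $j\ge1$
\begin{equation}\label{eq:gate}
g_j[m]=\sum_{k<\lambda_j+\lambda_{j-1}-m}p_j[k].
\end{equation}
Each $g_j$ takes values in $[0,1]$, equals one for $m<\lambda_j$, and vanishes for $m\ge2\lambda_j$. The decoder minimizes the weighted $\ell_1$ norm
\[
\|v\|_w=\sum_{j=0}^J\Gamma^{-j}\|g_jv\|,
\]
where $g_jv$ is the entrywise product. For $v$ supported in $[M]$,
\begin{equation}\label{eq:normeq}
\Gamma^{-J}\|v\|\le\|v\|_w\le2\|v\|.
\end{equation}

Normalize the data by $Z=Y/|Y|$. Given a candidate last arrival $d\in[M]$ and an anchor channel $n\in\{1,2\}$, consider the convex program
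\begin{equation}\label{eq:prog}
\begin{aligned}
\text{minimize}\quad&\|v\|_w\\
\text{subject to}\quad&\supp v\subset\{0\}\cup\{m:\gamma\le m\le d\},\\
&v_n[0]=1,\quad\|v\|\le2\kappa,\\
&|Z(z)\wedge V(z)|\le4\kappa^2\epsilon,\quad z\in\cK .
\end{aligned}
\end{equation}
The last constraint is the cross-relation of \cite{xu}.

Call $\cT\subset[M]$ \emph{admissible} if $|\cT\cap[t]|\le\lceil t/\gamma\rceil$ for all integers $t\ge1$. By (A3), every subset of $\supp x$ is admissible. Algorithm~\ref{alg} uses this property to select $d$ and $n$, so $D$ need not be known.

\begin{algorithm}[h]
\caption{Compressive MBD by weighted $\ell_1$ minimization}\label{alg}
\begin{algorithmic}[1]
\State $\tau\gets\Gamma^{J+2}\epsilon$
\For{$d=0,1,\dots,M-1$}
\For{$n=1,2$}
\If{\eqref{eq:prog} is feasible}
\State compute a minimizer $v$
\State \textbf{if} $\{m:|v[m]|>\tau\}$ is admissible, \textbf{return} $v$
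\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

If some $Y(z)$ vanishes or no candidate is accepted, the output is zero. We will see that neither happens unless $\epsilon$ is so large that the error bound is trivial.

\section{Stability Conditions for Compressive MBD}\label{sec:results}
Throughout, $\Lambda=\log(2\kappa M)$. Our main result is the following.

\begin{theorem}[Sample Complexity of Stable Compressive MBD]\label{thm:main}
Let $\kappa\ge M$, and let $B\ge C\Lambda^2$ be an integer. Then
\[
\frac{c}{B^4}\;\le\;\frac{K^\star(\cX,B)}{\min\{L^2,\,M/\gamma\}}\;\le\;C\Lambda^7 .
\]
\end{theorem}

If $\kappa$ is polynomial in $M$ and $B$ is polylogarithmic in $M$, the two bounds match up to a polylogarithmic factor for all $L$, $M$, and $\gamma$. The theorem combines three statements, which we give next.

\subsection{Sufficient Conditions}

\begin{theorem}[Recovery by Convex Programming]\label{thm:convex}
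Let $\kappa\ge1$ and $\beta\ge2$. The pattern \eqref{eq:pattern} satisfies
\[
|\cK|\le C\beta J^2\Lambda^5\,M/\gamma .
\]
With probability at least $1-1/M$ over the choice of centers, the following holds simultaneously for all $x\in\cX$, all $\epsilon\ge0$, and all sources and noise in \eqref{eq:model}. The output of Algorithm~\ref{alg} satisfies
\[
\err(v,x)\le2\Gamma^{2J+3}\epsilon\le(2\kappa M)^{CJ}\epsilon .
\]
\end{theorem}

With $\beta=2$, the pattern has $O(\Lambda^7M/\gamma)$ points and the decoder loses $O(\Lambda^2)$ bits. With $\beta$ of order $(M/\gamma)^{1/k}$ for a fixed $k$, it has $O(\Lambda^5(M/\gamma)^{1+1/k})$ points and the noise amplification is polynomial in $\kappa M$. The algorithm solves at most $2M$ second-order cone programs, each with $O(M)$ variables and constraints.

The other branch of the minimum is a stable version of the argument in \cite{mle}.

\begin{theorem}[Arbitrary Supports]\label{thm:quad}
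For every $\kappa\ge1$ there is a pattern with at most $CL^2\log^4(4M)$ points that is $C\Lambda$-stable for $\cX$.
\end{theorem}

The decoder in Theorem~\ref{thm:quad} searches over $\cX$, and we do not claim that it is efficient.

\subsection{Necessary Conditions}

\begin{theorem}[Lower Bound for Every Pattern]\label{thm:lower}
Let $K,B\ge1$ be integers such that
\begin{equation}\label{eq:lowerhyp}
CKB\le L^2\quad\text{and}\quad CKB^3\log(2KB)\le M/\gamma,
\end{equation}
and let $\kappa\ge\min\{M,CB\sqrt L\}$. For every pattern $\cK\subset\bT$ with at most $K$ points, there are two pairs in $\cX$ with the following properties.
\begin{enumerate}
\item They produce identical measurements \eqref{eq:model}, with $\epsilon=2^{-B}$ and with sources satisfying $1\le|S|\le3$ on $\cK$.
\item Every estimate has error larger than $1/32$ for at least one of them.
\end{enumerate}
\end{theorem}

The frequencies need not lie on any grid. The obstruction also persists at very high precision.

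\begin{cor}[Samples Versus Precision]\label{cor:bits}
Let $\gamma=1$ and $\kappa\ge M\ge L^7$, and let $B\ge1$ be an integer. If some pattern with $K$ points allows every pair in $\cX$ to be recovered with error at most $1/32$ at noise level $2^{-B}$, then $KB\ge cL^2$.
\end{cor}

\begin{proof}
For $M\ge L^7$ and $\gamma=1$, the first inequality in \eqref{eq:lowerhyp} implies the second. Hence the first must fail.
\end{proof}

For example, a pattern with $L^{2-a}$ points works for all supports only if the noise is exponentially small in $L^a$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:quad} and from Theorem~\ref{thm:convex} with $\beta=2$, for which $J\le\Lambda$.

Conversely, a $B$-stable pattern with $K$ points gives error at most $1/32$ at noise level $2^{-B'}$, where $B'=B+5$. So \eqref{eq:lowerhyp} fails for $(K,B')$. If the first inequality fails, then $K\ge cL^2/B$. If the second fails, then either $2KB'>M$, or $\log(2KB')\le\log M\le B$. Both cases give $K\ge cM/(\gamma B^4)$.
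\end{proof}

\subsection{Typical Filters}
The assumptions of Theorem~\ref{thm:convex} are deterministic. The usual random model satisfies them with a polynomial $\kappa$ and with $\gamma$ of order $M/L$.

\begin{cor}[Bernoulli--Gaussian Filters]\label{cor:random}
For every $\delta\in(0,1)$ there are constants $A$ and $A'$ with the following property. Let $A\le L\le M$. Suppose that each of the $2M$ taps is independently nonzero with probability $L/(2M)$, and that the nonzero taps are independent standard complex Gaussians. With probability at least $1-\delta$, the normalized pair lies in $\cX$ with
\[
\kappa=A'M^3,\qquad\gamma=\lceil M/(AL)\rceil .
\]
Consequently there is a fixed pattern with $O_\delta(L\log^7M)$ points from which, on this event, Algorithm~\ref{alg} recovers the filters for every source, losing $O_\delta(\log^2M)$ bits.
\end{cor}

\section{Comparison With Prior Art}\label{sec:prior}

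\subsection{Compressive MBD}
The sufficient conditions in \cite{mle,tmbe} rest on the fact that the cross-convolution of two candidate pairs has at most $2L^2$ taps. Since this sequence depends on only $O(L)$ parameters, the argument appears wasteful. Indeed, counting dimensions gives linear injectivity thresholds for generic bilinear measurements \cite{kk}. Theorem~\ref{thm:lower} shows that the quadratic count is nevertheless correct for stable recovery. With a known source, in contrast, Lemma~\ref{lem:rip} gives stable recovery of all $L$-sparse filters from $O(L\log^4M)$ samples.

Even the constant in the noiseless theorem of \cite{mle} cannot be improved. The following example uses the filter length and the frequencies of the exhaustive-search experiment in that paper.

\begin{prop}
Let $M=2L^2$ and $\cK=\{\ee^{-\ii\pi k/M}:1\le k\le K\}$ with $K<2L^2$. There are two inequivalent coprime $L$-sparse pairs of length $M$ that produce the same noiseless measurements.
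\end{prop}

\begin{proof}
Let $F_1=\sum_{i\in[L]}z^{2i}$ and $F_2=\sum_{i\in[L]}z^{2Li}$. Take
\[
X=(F_1,\;z^{2L-1}F_2),\qquad\hat X=(-z^{M-2L+1}F_1,\;F_2).
\]
Both pairs have degree $M-1$. Both are coprime, because $F_2=L$ at each zero of $F_1$. The polynomial $X\wedge\hat X=\sum_{i\in[M]}z^{2i}$ is nonzero, so the pairs are inequivalent. It vanishes on $\cK$, where the nonzero vectors $X$ and $\hat X$ are therefore proportional. The source absorbs the factors of proportionality.
\end{proof}

\subsection{Algorithms for Sparse MBD}
Combining the cross-relation with an $\ell_1$ penalty and an anchor constraint is an established heuristic \cite{lin,aissa}, and reweighted versions have been proposed \cite{crocco}. The method of \cite{mulan} works off the grid from Fourier samples by nonconvex optimization, without a recovery guarantee. Our contribution to this line of work is a choice of frequencies and weights for which the convex approach provably succeeds.

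Guarantees for tractable methods have been obtained in other settings. The results in \cite{wangchi,qu} use many fully observed channels with random filters. The analysis in \cite{lkr} assumes known random subspaces for the filters and more samples than the filter length. The results in \cite{lljb,chi} constrain the source by a random dictionary or subspace. In computer algebra, recovering the ratio $X_1/X_2$ is known as sparse rational interpolation, and has been studied for exact modular evaluations \cite{kn}. To our knowledge, Theorem~\ref{thm:convex} is the first guarantee of tractable and stable recovery from a nearly linear number of Fourier samples with two channels and an arbitrary source.

\subsection{Origin of the Tools}
Null space arguments for $\ell_1$ minimization are standard \cite{fr}, and sampling in levels is familiar from nonblind compressed sensing \cite{ahpr}. Here the levels serve a different purpose: each one calibrates the next. Lemma~\ref{lem:notch} below is an approximate and sparse variant of the polynomials with prescribed zeros and small norm that arise in Tur\'an's power sum method \cite{halasz}. Its last step is Carath\'eodory's reduction.

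\section{Proofs}\label{sec:proofs}

\subsection{A Calibration Inequality}
Let $x\in\cX$ have last arrival $D$, and let $e$ be any pair supported in $[D+1]$. Define their cross-convolution $q$ by $Q=X\wedge E$. The next lemma says that if $q$ is small in a frequency band and $e$ is small at early times, then $e$ is small in that band.

\begin{lemma}\label{lem:cal}
For every scalar sequence $p$ supported in $[\lambda]$ with $\|p\|\le1$,
\begin{equation}\label{eq:cal}
\|p*e\|\le G\|e_{[\lambda]}\|+2G^2\|p*q\|.
\end{equation}
Moreover, $\|e-\alpha x\|\le2G^2\|q\|$ for some $\alpha\in\bC$.
\end{lemma}

\begin{proof}
Take $u^\pm$ from Lemma~\ref{lem:eq}. Put $H^\pm=U^\pm\cdot E$ and $U^\perp=(-U_2^+,U_1^+)$. Then $h^+$ is supported on $m\ge0$. Because $e$ ends by delay $D$, the sequence $h^-$ is supported on $m\le0$. Using $U^+\cdot X=1$, a direct calculation gives
\begin{equation}\label{eq:split}
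E=H^+X+QU^\perp .
\end{equation}
Taking the dot product with $U^-$ gives
\begin{equation}\label{eq:jump}
H^-=H^++Q\,(U^-\cdot U^\perp).
\end{equation}

Multiply \eqref{eq:jump} by $P$. Since $p*h^-$ vanishes for $m\ge\lambda$, the part of $p*h^+$ on $m\ge\lambda$ has norm at most $G^2\|p*q\|$. By causality, its part on $[\lambda]$ depends only on $e_{[\lambda]}$, and has norm at most $G\|e_{[\lambda]}\|$. Now \eqref{eq:split} gives $\|p*e\|\le\|p*h^+\|+G\|p*q\|$, which proves \eqref{eq:cal}.

For the last claim, take $p$ to be the unit impulse and $\lambda=1$. Then $\sum_{m\ge1}|h^+[m]|\le G^2\|q\|$, and \eqref{eq:split} gives the claim with $\alpha=h^+[0]$.
\end{proof}

We also record the effect of normalizing the data. If $\epsilon\le1/(2\kappa)$, then $1/(2\kappa)\le|X+\xi|\le2$ on $\cK$. Hence, on $\cK$ and for every pair $v$,
\begin{equation}\label{eq:data}
|Z\wedge X|\le2\kappa\epsilon,\qquad|X\wedge V|\le2|Z\wedge V|+\epsilon\|v\|.
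\end{equation}

\subsection{Proof of Theorem~\ref{thm:convex}}
A block at level $j$ has at most $1+8M\nu/\lambda_{j-1}\le9M\nu/\lambda_{j-1}$ points, and there are at most $C\beta^j\Lambda^4$ such blocks. Each level thus contributes at most $C\beta\nu\Lambda^4M/\gamma$ points. Since $\nu\le CJ\Lambda$, the bound on $|\cK|$ follows.

By Lemma~\ref{lem:rip}, with probability at least $1-JM^{-2}\ge1-1/M$, every $\mathcal R_j$ is $s_j$-detecting. We assume this from now on. The rest of the proof is deterministic.

Fix $x\in\cX$. By (A2) at $z=0$, there is a channel $n^*$ with $|x_{n^*}[0]|\ge1/(2\kappa)$. The main step is a weighted null space property.

\begin{lemma}\label{lem:nsp}
Let $e$ be supported in $\{0\}\cup\{m:\gamma\le m\le D\}$, with $e_{n^*}[0]=0$. Put $\eta=\max_{\cK}|X\wedge E|$. If $\cT$ is a union of two admissible sets, then
\[
\|e_{\cT}\|_w\le\tfrac14\|e\|_w+\Gamma\eta .
\]
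\end{lemma}

\begin{proof}
Write $a_j=\|g_je\|$, $\bar\eta=\eta+2^{-\nu}\|e\|$, and $\Gamma_0=16G^2M$. By \eqref{eq:Gamma}, $\Gamma_0\le\Gamma/40$.

\emph{One block.} Fix $j\ge1$ and $\zeta\in\mathcal R_j$, and let $p[k]=p_j[k]\zeta^{-k}$, so that $P(z)=P_j(z/\zeta)$. On the block around $\zeta$ we have $|P|\le1$ and $|Q|\le\eta$. On the rest of $\Omega$ we have $|P|\le2^{-\nu}$ and $|Q|\le\|e\|$. Thus $|PQ|\le\bar\eta$ on all of $\Omega$. The sequence $p*q$ is supported in $[4M]$, so Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pq}
\|p*q\|\le2\sqrt M\,\bar\eta .
\end{equation}

\emph{Level zero.} Take $j=1$, so that $p$ is supported in $[\gamma]$. Both $x$ and $e$ vanish for $0<m<\gamma$, and hence so does $q$. Therefore $p*q=q[0]\,p$ on $[\gamma]$, and $|q[0]|\le\|p*q\|$. Since $e_{n^*}[0]=0$, we also have $|q[0]|=|x_{n^*}[0]|\,|e[0]|$. It follows that
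\begin{equation}\label{eq:level0}
a_0=|e[0]|\le4\kappa\sqrt M\,\bar\eta\le\Gamma_0\bar\eta .
\end{equation}

\emph{Level $j\ge1$.} By the definition \eqref{eq:gate} of the gate,
\[
\sum_m g_j[m]e[m]\zeta^m=\sum_{m<\lambda_j+\lambda_{j-1}}(p*e)[m]\zeta^m .
\]
The right side has modulus at most $\|p*e\|$. Apply Lemma~\ref{lem:cal} with $\lambda=\lambda_{j-1}$, and use \eqref{eq:pq} and $\|e_{[\lambda_{j-1}]}\|\le a_{j-1}$. At every center in $\mathcal R_j$, the transform of $g_je$ then has modulus at most
\[
Ga_{j-1}+4G^2\sqrt M\,\bar\eta .
\]
The set $\cT$ meets $\supp g_j\subset[2\lambda_j]$ in at most $s_j$ points. Applying \eqref{eq:detect} to each channel of $g_je$ and adding gives
\begin{equation}\label{eq:levelj}
\|g_je_{\cT}\|\le\tfrac1{10}a_j+\Gamma_0(a_{j-1}+\bar\eta).
\end{equation}

\emph{Summation.} Multiply \eqref{eq:levelj} by $\Gamma^{-j}$, sum over $j$, and add \eqref{eq:level0}. We obtain
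\[
\|e_{\cT}\|_w\le\bigl(\tfrac1{10}+\tfrac1{40}\bigr)\|e\|_w+2\Gamma_0\bar\eta .
\]
By \eqref{eq:normeq} and the choice of $\nu$, we have $2^{-\nu}\|e\|\le\|e\|_w/\Gamma$. So $2\Gamma_0\bar\eta\le\Gamma\eta+\|e\|_w/20$, and the lemma follows.
\end{proof}

Since the error never exceeds one, we may assume $\Gamma^{2J+3}\epsilon\le1/2$. Then \eqref{eq:data} applies. It shows that every feasible point $v$ of any of the programs \eqref{eq:prog} satisfies
\begin{equation}\label{eq:feas}
\max_{\cK}|X\wedge V|\le10\kappa^2\epsilon .
\end{equation}

\emph{The algorithm stops with $d\le D$.} Consider $(d,n)=(D,n^*)$. By \eqref{eq:data}, the pair $x^\circ=x/x_{n^*}[0]$ is feasible. Let $v$ be a minimizer, and put $e=v-x^\circ$ and $\cT=\supp x$. The inequality $\|v\|_w\le\|x^\circ\|_w$ implies $\|e_{\cT^c}\|_w\le\|e_{\cT}\|_w$. Since $X\wedge E=X\wedge V$, Lemma~\ref{lem:nsp} and \eqref{eq:feas} give
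\[
\|e\|_w\le2\|e_{\cT}\|_w\le\tfrac12\|e\|_w+20\kappa^2\Gamma\epsilon .
\]
Hence $\|e\|\le40\kappa^2\Gamma^{J+1}\epsilon\le\tau$. All entries of $v$ with modulus above $\tau$ therefore lie in $\supp x$. This candidate is accepted unless an earlier one was.

\emph{The accepted candidate is accurate.} Let $v$ now be the output. Put $\alpha=v_{n^*}[0]/x_{n^*}[0]$ and $e=v-\alpha x$. Since $d\le D$, Lemma~\ref{lem:nsp} applies with
\[
\cT=\supp x\cup\{m:|v[m]|>\tau\}.
\]
Outside $\cT$ we have $|e[m]|\le\tau$, so $\|e_{\cT^c}\|_w\le2M\tau$. Therefore
\[
\tfrac34\|e\|_w\le10\kappa^2\Gamma\epsilon+2M\tau\le3M\tau ,
\]
and $\|e\|\le4M\Gamma^J\tau\le\Gamma^{2J+3}\epsilon\le1/2$. The anchor constraint gives $\|v\|\ge1$, so $|\alpha|\ge1/2$. We conclude that
\[
\err(v,x)\le\|e\|/|\alpha|\le2\Gamma^{2J+3}\epsilon .
\]
This proves Theorem~\ref{thm:convex}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:quad}}
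Take an $s$-detecting pattern from Lemma~\ref{lem:rip}, with $s=\min\{2L^2,2M\}$. Put $t=32G^2\kappa\sqrt M\,\epsilon$. We show that error $2t$ is attainable, and may assume $t\le1/2$.

The decoder returns any $v\in\cX$ with $|Z\wedge V|\le2\kappa\epsilon$ on $\cK$. By \eqref{eq:data}, the true pair qualifies, and $Q=X\wedge V$ satisfies $|Q|\le5\kappa\epsilon$ on $\cK$. The sequence $q$ has at most $s$ nonzero entries. So \eqref{eq:detect} with $\cT=\supp q$ gives $\|q\|\le16\kappa\sqrt M\,\epsilon$.

Apply the last claim of Lemma~\ref{lem:cal}, giving the role of $x$ to whichever of the two pairs ends later. We get either $\|x-\alpha v\|\le t$ or $\|v-\alpha x\|\le t$. In the second case $|\alpha|\ge1/2$. In both cases $\err(v,x)\le2t$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
The two pairs will have the form $(A+N,\;z^\Delta A+N)$, with a common $N$ and different $A$. Wherever $N$ vanishes, the ratio of the two channels is $z^\Delta$, so a change of $A$ can be absorbed by the source. We choose a change of $A$ with $\ell$ taps that is visible at only about $KB/\ell$ sampled frequencies. We then choose $N$, with $O(\ell)$ taps, to be negligible at those frequencies. The two effects multiply, which produces the quadratic bound.

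To preserve coprimeness, $N$ must have a substantial constant term. The next lemma provides this.

\begin{lemma}\label{lem:notch}
Let $r,B\ge1$ be integers and let $\zeta_1,\dots,\zeta_r\in\bT$. There is a polynomial $F$ of degree less than $32rB^2$, with at most $2r$ nonconstant terms, such that
\[
|F(0)|\ge1/\ee,\qquad\|f\|\le6B\sqrt r,\qquad\max_k|F(\zeta_k)|\le2^{-B}.
\]
\end{lemma}

\begin{proof}
Let $d=4rB$. Take the union of the arcs of half-width $\pi/d$ centered at the points $\zeta_k$. Let $\Phi$ be the convolution of its indicator with the Fej\'er kernel of degree $d-1$, normalized to have mean one. Then $0\le\Phi\le1$, and $\Phi$ has mean at most $r/d$. The kernel is at least $4d/\pi^2$ at angles $|\theta|\le\pi/d$, so $\Phi(\zeta_k)\ge4/\pi^2>0.4$.

By the Fej\'er--Riesz theorem, there is a polynomial $H$ of degree less than $d$, with no zeros in the unit disc, such that $|H|^2=1-\Phi/2$ on $\bT$. Since $\ln(1-\Phi/2)\ge-\Phi$, the mean value property gives $\ln|H(0)|^2\ge-r/d$.

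Put $F=H^{8B}$. Then $|F(0)|\ge1/\ee$ and $|F(\zeta_k)|\le0.8^{4B}\le2^{-B}$. Also, $|F|\le1$ on $\bT$ and $\deg F<32rB^2$. Parseval's identity and the Cauchy--Schwarz inequality give $\|f\|\le6B\sqrt r$.

It remains to remove terms. Suppose that $F$ has more than $2r$ nonconstant terms. The corresponding vectors $(f[m]\zeta_k^m)_{k\le r}\in\bC^r$ satisfy a nontrivial linear relation with real coefficients $t_m$. Choose its sign so that $\sum_mt_m|f[m]|\ge0$. Then $t^*=\max_mt_m$ is positive. Replace each of these coefficients $f[m]$ by $(1-t_m/t^*)f[m]$. This deletes a term, preserves $F(0)$ and all $F(\zeta_k)$, and does not increase $\|f\|$. Repeating the step completes the proof.
\end{proof}

\emph{Construction.} Let $\ell=\lceil\sqrt{KB}\rceil$, $r=2\ell$, and $T=\ell\gamma$. Take $p=p_{\ell,B}$ from Lemma~\ref{lem:pulse}. For $\phi\in\bT$, put
\[
\cK_0=\{z\in\cK:|P(\phi z^\gamma)|>2^{-B}\}.
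\]
If $\phi$ is uniformly random, the expected size of $\cK_0$ is at most $2KB/\ell\le r$. Fix $\phi$ with $|\cK_0|\le r$.

Let $t=\lceil\log(1600B\sqrt r)\rceil$, so that $t\ge11$. Apply Lemma~\ref{lem:notch} to the points $z^{tT}$ with $z\in\cK_0$, adding arbitrary points to make $r$ in total. Define
\[
N(z)=\frac{F(z^{tT})}{144B\sqrt r},\qquad\Delta=32rB^2tT .
\]
The polynomial $N$ has degree less than $\Delta$, its coefficients have $\ell_1$ norm at most $1/24$, and $|N|\le2^{-B}$ on $\cK_0$. Its constant term satisfies
\begin{equation}\label{eq:const}
\delta:=|N(0)|\ge\frac1{400B\sqrt r}\ge4\cdot2^{-t}.
\end{equation}
For $\sigma\in\{0,1\}$, put
\begin{align*}
A_\sigma(z)&=z^T+\tfrac\sigma4P(\phi z^\gamma),\\
X^\sigma(z)&=\bigl(A_\sigma(z)+N(z),\;z^\Delta A_\sigma(z)+N(z)\bigr).
\end{align*}
Both pairs have first arrival $0$ and last arrival $D=\Delta+T$. Their norms satisfy
\begin{equation}\label{eq:norms}
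2\le\|x^0\|\le\tfrac{25}{12},\qquad\tfrac{29}{12}\le\|x^1\|\le\tfrac{31}{12}.
\end{equation}
We show that the normalized pairs $x^\sigma/\|x^\sigma\|$ have the required properties.

\emph{Sparsity and length.} Each channel has at most $(\ell+1)+(2r+1)\le7\ell$ taps. Also $D\le2\Delta\le512\gamma KB^3t$, and $t=O(\log(2KB))$. Thus \eqref{eq:lowerhyp} implies (A1) when $C$ is large enough.

\emph{Onset.} The arrivals before delay $tT$ are distinct multiples of $\gamma$. All other arrivals have delay at least $tT\ge11\ell\gamma$, and there are at most $8\ell$ arrivals in total. This proves (A3).

\emph{Coprimeness.} We consider three regions.
\begin{itemize}
\item If $|z|\ge1$, the leading term of $X_2^\sigma$ dominates, and $|X_2^\sigma(z)|\ge(1-\frac14-\frac1{24})|z|^D$.
\item If $\frac12\le|z|^T\le1$, the term $z^T$ dominates $X_1^\sigma$, and $|X_1^\sigma(z)|\ge\frac12-\frac14-\frac1{24}$.
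\item If $|z|^T\le\frac12$, the constant term dominates $X_2^\sigma$. Indeed, all its other exponents are at least $tT$, so \eqref{eq:const} gives $|X_2^\sigma(z)|\ge\delta-2\cdot2^{-t}\ge\delta/2$.
\end{itemize}
Since $\delta\le1/24$ and $\|x^\sigma\|\le3$, (A2) holds whenever $\kappa\ge6/\delta$. By \eqref{eq:lowerhyp} and \eqref{eq:const},
\[
6/\delta\le2400B\sqrt r\le\min\{M,CB\sqrt L\}.
\]

\emph{Identical measurements.} Define $\varrho=A_1/A_0$ on $\cK_0$ and $\varrho=1$ on the rest of $\cK$. Then $|\varrho-1|\le1/4$. On $\cK_0$,
\[
\varrho X^0-X^1=(\varrho-1)\,(N,N).
\]
On the rest of $\cK$, we have $|X^0-X^1|=\frac12|P(\phi z^\gamma)|$. In both cases $|\varrho X^0-X^1|\le2^{-B}$.

The data $Y=\varrho X^0$ therefore arise from the first normalized pair with source $\varrho\|x^0\|$ and no noise. They also arise from the second with the constant source $\|x^1\|$ and noise at most $2^{-B}$. By \eqref{eq:norms}, both sources have modulus between $1$ and $3$.

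\emph{Separation.} For a nonzero pair $v$, let
\[
\psi(v)=\frac{\|v_1\|_\infty+\|v_2\|_\infty}{\|v\|}\in[0,1].
\]
This ratio is invariant under shift and scaling. Its numerator and denominator are both $1$-Lipschitz in $\|\cdot\|$. Hence $|\psi(v)-\psi(x)|\le2\err(v,x)$ whenever $\|x\|=1$. For both of our pairs the numerator equals $2$, so \eqref{eq:norms} gives
\[
\psi(x^0)-\psi(x^1)\ge\tfrac{24}{25}-\tfrac{24}{29}>\tfrac18 .
\]
No estimate can therefore have error at most $1/32$ for both pairs. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:random}}
Each of the following events fails with probability tending to zero as $A\to\infty$, uniformly over $A\le L\le M$.
\begin{enumerate}
\item Each filter has at most $L$ taps. This follows from Chebyshev's inequality.
\item Each filter has a tap among the first $\lceil AM/L\rceil$ delays and a tap among the last $\lceil AM/L\rceil$ delays. The failure probability is at most $4\ee^{-A/2}$.
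\item After shifting the first arrival to zero, the pair and its time reversal satisfy (A3). This is automatic if $\gamma=1$. Otherwise $\gamma\le2M/(AL)$, and $m_k<k\gamma$ has probability at most $\binom{k\gamma}{k}(L/M)^k\le(2\ee/A)^k$. Now sum over $k\ge1$.
\item Before scaling, the pair and its time reversal satisfy $|x[m_0]|\ge1/A$, $|x[m_k]|\le Ak$ for $k\ge1$, and $\|x\|\le AM$. This follows from the bounded Gaussian density and second moment bounds.
\end{enumerate}
Fix $A\ge1$ so that all four hold with probability at least $1-\delta/2$. It remains to check (A2), and we work with the shifted but unscaled pair.

Let $\rho=1/(8A^2)$. If $|z|^\gamma\le\rho$, events 3 and 4 give
\[
|X(z)|\ge\frac1A-A\sum_{k\ge1}k\rho^k\ge\frac1{2A}.
\]

For the annulus $\rho\le|z|^\gamma\le1$, condition only on supports satisfying events 1--3. Each filter has a tap at delay at most $A^2\gamma$. So $X_1(z)$ and $X_2(z)$ are independent complex Gaussians with variances at least $\rho^{2A^2}$. For $0<t<1$, the probability that $|X(z)|\le2t$ is therefore $O_A(t^4)$.

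The annulus has a net of mesh $t/(AM^2)$ with $O_A(M^4/t^2)$ points. On event 4, we have $|X'|\le AM^2$ in the unit disc. Thus $|X|\ge t$ throughout the annulus, apart from a further event of probability $O_A(M^4t^2)$.

Take $t=c'M^{-2}$, with $c'$ so small that this probability is at most $\delta/4$ and $t\le1/(2A)$. The same argument for the reversed pair covers $|z|\ge1$. After normalization, (A2) holds with $\kappa=AM/t=A'M^3$. The last claim of the corollary is Theorem~\ref{thm:convex} with $\beta=2$. \hfill$\square$

\section{Conclusions}
Stable compressive MBD with two channels requires $\min\{L^2,M/\gamma\}$ Fourier samples, up to polylogarithmic factors. The quadratic and linear conditions of \cite{mle} are the two extremes of this law. Dense early arrivals force a quadratic cost on every fixed sampling pattern. A gradual onset, which is typical of random filters, allows recovery by convex programming at a nearly linear cost.

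Three questions remain. Our logarithmic factors are large, and the noise amplification at the nearly linear rate is quasipolynomial; we do not know whether it can be made polynomial. We give an efficient decoder only for the rate $M/\gamma$. Finally, the lower bound concerns one pattern that serves all filters, and it leaves open the cost of adaptive sampling and of randomized sampling for a single fixed pair.

\end{document}
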